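# WHETHER TO DISTILL: ONE SHORT PROOF OF TWO IMPOSSIBILITY THEOREMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distillation mixes a student's labels with a teacher's outputs, and the mixture can help or harm. Jo & Um (2026) prove two theorems showing that neither the teacher's risk nor the unlabeled data reveals which will happen. A selector restricted to such information loses a share of the available gain that approaches $9/16$ in their first theorem and is about $0.621$ in their second. Their proofs use separate constructions and solve a minimax problem for each. We prove both theorems at once, from one design, a three-row table and one weighted average. The shared quantities agree by inspection, and no minimax weight is computed. The shorter argument also raises both constants to $1-\varepsilon$ for every $\varepsilon\in(0,1)$, which is best possible.

## 1 INTRODUCTION

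In cross-modal knowledge distillation, a teacher that observes one modality supervises a student that observes another (Gupta et al., 2016). A weight $\lambda\in[0,1]$ sets how much of the student's target comes from the teacher rather than the labels (Hinton et al., 2015). It would be convenient to choose this weight from the teacher's risk or from unlabeled data. The two theorems of Jo & Um (2026) rule this out. Each exhibits two problems that agree on the information in question and have optimal weights $1$ and $0$, and each bounds the regret of every selector from below.

Their proofs have two laborious parts. The first is making the problems agree on a long list of quantities. In their second theorem the label variances differ across inputs, and the agreement is checked by evaluating the quantities in exact fractions. The second is the regret bound. For each theorem they compute both regret curves, solve for the point where the curves cross, and extend to randomized selectors by convexity.

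Both parts can be avoided. We start from one problem in which distillation helps slightly. Flipping one label mean, or exchanging two, makes distillation much more harmful than it was helpful, and visibly preserves the required quantities. A prior that puts only mass $\varepsilon$ on the harmful problem then leaves no weight with a positive average gain. That observation is the entire regret bound.

This paper makes three contributions.

1. We give a single elementary proof of Theorems 1 and 2 of Jo & Um (2026) that uses none of their results.
2. The same proof gives the optimal constant in both theorems and extends the first to every $n\ge2$.
3. In a separate result, which the proof does not need, we show why the stronger first theorem requires a second feature and a small gain.

## 2 RELATED WORK

**Gain curves.** Closed-form mixing weights for self-distillation in kernel ridge and ridge regression appear in Borup & Andersen (2021) and Das & Sanghavi (2023). Jo & Um (2026) give the quadratic gain identity for a cross-modal teacher. It follows from expanding a square, and we include it for completeness without claiming to simplify it.

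**Selection without labels.** Dang et al. (2026, Proposition H.2) show that unlabeled data do not identify the best weight for combining a teacher's predictions with those of its distilled student. Li & Cai (2026) construct two worlds with identical unlabeled observations and different optimal mixtures of weak supervisors. They also show that a student's risk can change at a fixed supervisor risk, depending on whether the supervisor's error lies in the subspace the student represents. These results concern mixtures of predictors, whereas the theorems below mix a teacher with noisy labels.

**Lower bounds.** Comparing two indistinguishable problems is the classical two-point method (Le Cam, 1973). Bounding a worst-case risk below by an average risk goes back to Wald (1950).

The setting and the form of both theorems are due to Jo & Um (2026). We also borrow two devices from their examples: reversing the labels while holding the label–teacher discrepancy fixed, and including a zero input whose label does not affect the student. Our contribution is the common construction, whose imbalance between help and harm lets an average replace the minimax calculations.

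## 3 THE DISTILLATION GAIN

**Data and student.** We use the notation of Jo & Um (2026). The rows of $X^b\in\mathbb R^{n\times d}$ are the student's inputs, and the rows of $X^a$ are the teacher's. The design $X^b$ is fixed. The labels $y\in\mathbb R^n$ and teacher outputs $t\in\mathbb R^n$ have finite second moments. For a matrix $L$ determined by $X^b$, the student is
$$\hat\theta_\lambda=L\big((1-\lambda)y+\lambda t\big),\qquad \lambda\in[0,1].$$

**Risk, gain and regret.** Let $(x_0,y_0,t_0)$ be a test sample. The *teacher risk* is $\mathbb E(y_0-t_0)^2$. Let $\theta^*$ minimize $\mathcal R(\theta)=\mathbb E(y_0-x_0^\top\theta)^2$, and put $\Sigma=\mathbb E[x_0x_0^\top]$ and $\|u\|_\Sigma^2=u^\top\Sigma u$. The normal equations give $\mathcal R(\theta)-\mathcal R(\theta^*)=\|\theta-\theta^*\|_\Sigma^2$. The *supervised excess risk* and the *gain* are therefore
$$R_0=\mathbb E\|\hat\theta_0-\theta^*\|_\Sigma^2,\qquad G(\lambda)=R_0-\mathbb E\|\hat\theta_\lambda-\theta^*\|_\Sigma^2 .$$
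The *optimal weight* $\lambda^*$ is the smallest maximizer of $G$ on $[0,1]$, and the *regret* of $\lambda$ is $G(\lambda^*)-G(\lambda)$.

**Summaries.** With $h=y-t$, define
$$b=L\,\mathbb Ey-\theta^*,\qquad \psi=L\,\mathbb Eh,\qquad \beta=b^\top\Sigma\psi,\qquad \delta=\|\psi\|_\Sigma^2,$$
$$\delta_{\rm raw}=n^{-1}\|\mathbb Eh\|^2,\qquad K=L^\top\Sigma L,\qquad T=\operatorname{tr}K,\qquad \Omega_{yy}=\operatorname{Cov}(y).$$
The *per-sample moment conditions* hold when the pairs $(y_i,t_i)$ are uncorrelated across $i$, with common variances $\sigma_y^2,\sigma_t^2$ and common covariance $\sigma_{yt}$. Every problem we construct satisfies them.

**Proposition 1** (The gain identity of Jo & Um, 2026)**.** *We have $G(\lambda)=2\lambda A-\lambda^2D$ and $A^2\le R_0D$, where*
$$A=\beta+\operatorname{tr}\big(K\operatorname{Cov}(y,h)\big),\qquad D=\delta+\operatorname{tr}\big(K\operatorname{Cov}(h)\big),\qquad R_0=\|b\|_\Sigma^2+\operatorname{tr}(K\Omega_{yy}).$$
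*Under the per-sample moment conditions the three traces are $T(\sigma_y^2-\sigma_{yt})$, $T(\sigma_y^2-2\sigma_{yt}+\sigma_t^2)$ and $T\sigma_y^2$.*

Appendix A recalls the proof. We use this proposition only for Proposition 2.

## 4 THE INFORMATION A SELECTOR LACKS

A *selector* is a possibly randomized weight $\hat\lambda\in[0,1]$. If it reads only information common to two problems, it has the same law in both, and this is the only property we use. For a pair of problems with optimal weights $1$ and $0$, let $G_+$ denote $G(1)$ in the first.

**Keeping the discrepancy.** Our inputs are $e_1$, $e_2$ and $0$ in $\mathbb R^2$, our labels are binary, and our student is ridge regression. In the helpful problem the teacher reduces the student's bias at $e_1$ and increases it by almost as much at $e_2$. We flip the label mean at $e_1$ and shift the teacher's output by the same amount. The discrepancy is unchanged, but the two effects on the bias now add instead of nearly cancelling.

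**Theorem 1** (Shared summaries)**.** *Let $n\ge2$ and $\varepsilon\in(0,1)$. There are two problems with $n$ samples and optimal weights $1$ and $0$ that differ in $\beta$ and agree in $\psi$, the teacher risk, $R_0$ and $(T,\sigma_y^2,\sigma_{yt},\sigma_t^2,\delta_{\rm raw})$. Every selector that reads only the common quantities satisfies, in at least one of the two problems,*
$$\frac{\mathbb E\big[G(\lambda^*)-G(\hat\lambda)\big]}{G_+}\ \ge\ 1-\varepsilon. \tag{1}$$

**Keeping the teacher.** Starting from the same helpful problem, we instead leave the teacher alone and exchange the label means at $e_1$ and $0$. The teacher has the same output at these two inputs, so its risk does not change. The student's gain does change, because it learns from $e_1$ and not from $0$.

**Theorem 2** (Shared teacher)**.** *Let $n$ be a positive multiple of $3$ and $\varepsilon\in(0,1)$. There are two problems with $n$ samples and optimal weights $1$ and $0$ that differ in both $\beta$ and $\delta$ and agree in*

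- *the joint law of the inputs and teacher outputs, in training and at test time;*
- *the joint law of $(y_0,t_0)$, and hence the teacher risk;*
- *$R_0$, $\operatorname{tr}(K\Omega_{yy})$ and $(T,\sigma_y^2,\sigma_{yt},\sigma_t^2,\delta_{\rm raw})$.*

*Every selector that reads only this common information satisfies Eq. 1 in at least one of the two problems.*

Appendix A proves the two theorems together. The second covers every label-blind criterion, meaning every function of $(X^a,X^b,t)$, even one given unlimited further unlabeled pairs.

**Recovering the original bounds.** Theorem 1 of Jo & Um (2026) is stated for even $n>3$ with the constant $9(n-1)^2/(16n^2)$. Their Theorem 2 has the constant $(68131-1533\sqrt{1302})/20628$ and uses the row-averaged label variance, which here equals $\sigma_y^2$. Both follow by taking $\varepsilon=1/3$, since
$$\frac{9(n-1)^2}{16n^2}<\frac9{16}<\frac23,\qquad \frac{68131-1533\sqrt{1302}}{20628}<\frac{68131-1533\cdot36}{20628}<\frac23 .$$

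**Sharpness.** Eq. 1 cannot hold with $\varepsilon=0$ for any pair with optimal weights $1$ and $0$. A sufficiently small positive weight has positive gain in the first problem and regret near zero in the second.

## 5 SCOPE AND BOUNDARY CONDITIONS

The map $z\mapsto\frac12+\frac z4$ turns our labels into Bernoulli variables with means $\frac14$ or $\frac34$, and puts all teacher and student outputs in $[0,1]$. The student becomes ridge regression with known intercept $\frac12$, as in the first example of Jo & Um (2026), and regret ratios are unchanged.

Their theorem statements leave the number of features free. Their examples use one feature and ours use two, and the second is dispensable in Theorem 2.

**Remark 1** (A constant teacher suffices)**.** *The conclusions of Theorem 2 also hold with $d=1$, a constant teacher and any even $n\ge2$.*

For Theorem 1, passing $9/16$ requires a second feature whenever $\sigma_{yt}\le\sigma_y^2$. This includes every teacher that is a function of the student's input.

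**Proposition 2** (What a large constant requires)**.** *Suppose two problems satisfy the per-sample moment conditions, have optimal weights $1$ and $0$, and agree in $\Sigma$, $\psi$, $R_0$ and $(T,\sigma_y^2,\sigma_{yt},\sigma_t^2)$.*

*(i) Some fixed weight has regret at most $\big(1-\frac14\sqrt{G_+/R_0}\big)G_+$ in both problems.*

*(ii) If $d=1$ and $\sigma_{yt}\le\sigma_y^2$, some fixed weight has regret at most $\frac9{16}G_+$ in both problems.*

Appendix A proves the remark and the proposition. By (i), Eq. 1 forces $G_+/R_0\le16\varepsilon^2$ for such a pair. Our construction has $G_+/R_0\ge\varepsilon^2/16$, so its relative gain has the largest possible order.

## 6 CONCLUSION

Both impossibility theorems follow from one slightly helpful problem and two changes to its labels. One change preserves the discrepancy, the other preserves the teacher, and each makes the harm far exceed the original benefit. A selector that cannot see the change must lose nearly the whole available gain in one of the two problems.

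**Limitations.** Like the original theorems, ours bound regret relative to $G_+$. For fixed $\varepsilon$ our $G_+$ stays bounded away from zero as $n$ grows, but at $\varepsilon=1/3$ it is smaller, on the Bernoulli scale, than in the examples of Jo & Um (2026). As in their first construction, the ridge penalty grows in proportion to $n$, so the results do not address vanishing regularization. They also do not restrict selectors that read the labeled sample.

## A PROOFS

**Proposition 1.** Expanding $\hat\theta_\lambda-\theta^*=(Ly-\theta^*)-\lambda Lh$ gives $G(\lambda)=2\lambda A-\lambda^2D$ with $A=\mathbb E[(Ly-\theta^*)^\top\Sigma Lh]$ and $D=\mathbb E\|Lh\|_\Sigma^2$. Cauchy–Schwarz gives $A^2\le R_0D$. Splitting each of $A$, $D$ and $R_0$ into a product of means and a covariance gives the stated formulas. ∎

**Theorems 1 and 2.**

*The construction.* Put $\rho=4/\varepsilon>4$. Take $k=\lfloor n/2\rfloor$ for Theorem 1 and $k=n/3$ for Theorem 2. The design $X^a=X^b=X\in\mathbb R^{n\times2}$ has $k$ rows $e_1$, $k$ rows $e_2$ and $n-2k$ zero rows. The test input is a uniformly random row. The student is ridge regression with penalty $k\rho$, so its $j$th coefficient is the average target on the rows $e_j$, divided by $1+\rho$.

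At input $x$ the label is $\pm2$ with mean $m(x)\in\{-1,1\}$, independently across samples, so its variance is $3$. The teacher outputs $t(x)=m(x)+g(x)$. The table defines three problems by listing values at $(e_1,e_2,0)$. A bar keeps the first two entries.

| Problem | $m$ | $t$ | $g=t-m$ | $\rho\,\bar m^\top\bar g$ |
|---|---|---|---|---|
| $P$ | $(1,-1,-1)$ | $(2,\,-2/\rho,\,2)$ | $(1,\,1-2/\rho,\,3)$ | $2$ |
| $Q_1$ | $(-1,-1,-1)$ | $(0,\,-2/\rho,\,2)$ | $(1,\,1-2/\rho,\,3)$ | $2-2\rho$ |
| $Q_2$ | $(-1,-1,1)$ | $(2,\,-2/\rho,\,2)$ | $(3,\,1-2/\rho,\,1)$ | $2-4\rho$ |

Theorem 1 uses the pair $(P,Q_1)$ and Theorem 2 uses $(P,Q_2)$.

*The gain.* Here $\Sigma=(k/n)I$ and $\theta^*=\bar m$. Let $\xi\in\mathbb R^2$ hold the average label noise on the rows $e_1$ and on the rows $e_2$. It has mean zero, and $v:=\mathbb E\|\xi\|^2=6/k\le6$. Then
$$\hat\theta_\lambda-\theta^*=\frac{-\rho\bar m+\lambda\bar g+(1-\lambda)\xi}{1+\rho},\qquad b=\frac{-\rho\bar m}{1+\rho},\qquad \psi=\frac{-\bar g}{1+\rho}.$$
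Put $c=k/\big(n(1+\rho)^2\big)$, so that $\beta=c\rho\,\bar m^\top\bar g$ and $\delta=c\|\bar g\|^2$. Taking the expected squared $\Sigma$-norm gives
$$R_0=c(2\rho^2+v),\qquad G(\lambda)=2\lambda(\beta+cv)-\lambda^2(\delta+cv). \tag{2}$$

*The shared quantities.* The three problems have the same $L$ and $\Sigma$, with $\Omega_{yy}=3I$ and $\sigma_{yt}=\sigma_t^2=0$. They therefore share $T$, $\sigma_y^2$ and $\operatorname{tr}(K\Omega_{yy})$, and they share $R_0$ by Eq. 2. Their values of $\beta$ differ by the last column of the table.

The problems $P$ and $Q_1$ have the same $g$. Hence they share $\psi$, $\delta_{\rm raw}$ and the teacher risk, which equals $3+\delta_{\rm raw}$.

The problems $P$ and $Q_2$ have the same inputs and the same teacher. Their pairs $(m,t)$ differ only by exchanging $e_1$ and $0$, which are equally likely when $n=3k$. Hence they share the law of $(y_0,t_0)$, the teacher risk and $\delta_{\rm raw}$. Their values of $\delta$ differ by $8c$.

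*The optimal weights.* In $P$ we have $\delta<2c=\beta$, so the gain $G_P$ is strictly increasing on $[0,1]$. Thus $\lambda^*=1$ and $G_+>0$. Let $Q$ be $Q_1$ or $Q_2$. Dropping the quadratic term of Eq. 2 and using $v\le6$ gives
$$G_P(\lambda)\le16c\lambda,\qquad G_Q(\lambda)\le2c\lambda(8-2\rho)=16c\lambda\,(1-1/\varepsilon). \tag{3}$$
The second bound is negative for $\lambda>0$, so $Q$ has $\lambda^*=0$.

*The regret.* By Eq. 3, $(1-\varepsilon)G_P(\lambda)+\varepsilon G_Q(\lambda)\le0$ for every $\lambda\in[0,1]$. The selector has the same law in $P$ and $Q$, so
$$(1-\varepsilon)\,\mathbb E\big[G_+-G_P(\hat\lambda)\big]+\varepsilon\,\mathbb E\big[0-G_Q(\hat\lambda)\big]\ \ge\ (1-\varepsilon)G_+ .$$
The left side is a weighted average of the two expected regrets, so one of them is at least $(1-\varepsilon)G_+$. ∎

**Remark 1.** Delete the second feature and the rows $e_2$, leaving $k=n/2$ rows at each of $x=1$ and $x=0$. Take $t\equiv1$, with $m=(1,-1)$ in $P$ and $m=(-1,1)$ in $Q$. The gain formula in Eq. 2 holds with $v=3/k$, and $R_0=c(\rho^2+v)$ in both problems. The pair $(\beta,\delta)$ is $(0,0)$ in $P$ and $(-2c\rho,4c)$ in $Q$. Thus $G_P(\lambda)=cv(2\lambda-\lambda^2)$ has its unique maximum at $1$, and Eq. 3 holds. The exchange argument and the regret bound are unchanged. ∎

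**Proposition 2.** Use subscripts $+$ and $-$ for the problems with optimal weights $1$ and $0$. By Proposition 1 they share $D$, and $A_+\ge D>0$. Hence $D\le G_+=2A_+-D\le R_0$. The regrets are
$$r_+(\lambda)=G_+-2\lambda A_++\lambda^2D,\qquad r_-(\lambda)=-2\lambda A_-+\lambda^2D .$$

(i) Take $\lambda=\frac14\sqrt{G_+/R_0}\le\frac14$. Convexity gives $r_+(\lambda)\le(1-\lambda)G_+$. Since $|A_-|\le\sqrt{R_0D}\le\sqrt{R_0G_+}$, we also have $r_-(\lambda)\le\frac12G_++\frac1{16}G_+\le(1-\lambda)G_+$.

(ii) When $d=1$, the quantity $\beta^2=(R_0-T\sigma_y^2)\delta$ is shared. The optimal weights differ, so $\beta_-=-\beta_+$, and $A_++A_-=2T(\sigma_y^2-\sigma_{yt})\ge0$. At $\lambda=G_+/(4A_+)\le\frac12$, both regrets are therefore at most $\frac12G_++\lambda^2D$. Finally, $G_++D=2A_+$ gives $G_+D\le A_+^2$, so $\lambda^2D\le\frac1{16}G_+$. ∎

**The size of the gain.** In the problem $P$ of the table, Eq. 2 and $\delta<\beta=2c$ give $G_+\ge c(2+v)$. Therefore
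$$\frac{G_+}{R_0}\ge\frac{2+v}{2\rho^2+v}\ge\frac1{\rho^2}=\frac{\varepsilon^2}{16}.$$
Since $k\ge n/3$, we also have $G_+\ge2/\big(3(1+\rho)^2\big)$ for every $n$.
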